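\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,geometry,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\setlist[enumerate]{label=\protect\textcircled{\footnotesize\arabic*}}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\one}{\mathbf 1}
\newcommand{\dirac}{\mathsf d}
\DeclareMathOperator{\Per}{Per}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Ohta--Kawasaki energy for amphiphiles:\\ the transition from flat bilayers to minimal surfaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

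\begin{abstract}
We consider the degenerate Ohta--Kawasaki energy for amphiphiles with head-to-tail volume ratio $\zeta$. Du, Scott and Xu predicted that flat bilayers give way to triply periodic minimal surfaces below $\zeta_0=2(\sqrt2-1)$. We prove that this transition takes place, exactly at $\zeta_0$, among weakly curved membranes of arbitrary size and topology. Just below $\zeta_0$ the energy per mass drops by order $(\zeta_0-\zeta)^2$, the genus per mass is of order $\zeta_0-\zeta$, and the rescaled energy converges to a curvature functional on minimal surfaces. For every $\zeta>0$ we construct local minimizers of the unrestricted energy that are bilayers along the gyroid and the Schwarz surfaces. They beat the flat bilayer when $\zeta<\zeta_0$. All of this follows from a lower bound which is sharp to fourth order in the curvature, holds for every $\zeta$, and requires no regularity of the interface.
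\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Background and motivation}

Lipids in water do not always form flat sheets or vesicles. When the heads are small relative to the tails, a single bilayer may extend through space along a periodic minimal surface and separate two labyrinths of water. The usual explanation of these bicontinuous cubic phases starts from a postulated curvature energy \cite{AGL,HR,SG}. Our aim is to derive them from a model that contains only surface tension and a Coulombic interaction.

Let $X$ be $\R^3$ or a flat three-dimensional torus. The tails and heads occupy disjoint sets $U,V\subset X$ with $|U|=m$ and $|V|=\zeta m$, and water fills the remainder. As in \cite{DSX}, the energy is
\begin{equation}\label{energy}
E(U,V)=\Per U+\gamma N(U,V),\qquad N(U,V)=\frac12\int_X|\nabla\phi|^2,\qquad -\Delta\phi=\one_U-\frac{\one_V}{\zeta}.
\end{equation}
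A dilation changes $\gamma$ at will, so we lose nothing by setting
\[
\ell=1+\zeta,\qquad \beta=\ell/\zeta,\qquad \gamma=3/\ell .
\]
The optimal flat bilayer is then $U=\{|x_3|<1\}$, $V=\{1<|x_3|<\ell\}$, with energy-to-mass ratio $3/2$. We measure all configurations against it through
\begin{equation}\label{G}
G(U)=\Per U+\gamma N(U)-\tfrac32|U|,\qquad N(U)=\inf_V N(U,V).
\end{equation}
For a surface with unit normal $n$, we write $A=Dn$ for the second fundamental form, $H=\frac12\operatorname{tr}A$ and $K=\det A$. Three moduli will appear:
\begin{equation}\label{moduli}
\begin{gathered}
\lambda_1=\frac{4}{15}(1+4\zeta+\zeta^2),\qquad \lambda_2=\frac{4-4\zeta-\zeta^2}{5},\\
\lambda_3=\frac{80+480\zeta+80\zeta^2+32\zeta^3+17\zeta^4}{420}.
\end{gathered}
\end{equation}
The Gaussian modulus $\lambda_2$ has a simple zero at $\zeta_0=2(\sqrt2-1)$ and is positive for $\zeta<\zeta_0$.

\subsection{Results in the existing literature}

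\subsubsection*{The amphiphile energy}
For $\zeta=1$, van Gennip and Peletier solved the one-dimensional problem, proved bounds linear in the mass, and studied the linear stability of straight bilayers in the plane \cite{vGP1,vGP2}. Existence, regularity and screening of minimizers are due to Bonacini, Kn\"upfer and R\"oger \cite{BK,BKR}.

Du, Scott and Xu \cite{DSX} let $\zeta$ vary. Assuming a limit energy of the Helfrich form $\int(\lambda_1H^2+\lambda_2K)$, they read off $\lambda_1$ and $\lambda_2$ from radial candidates \cite[Proposition 3.10]{DSX}. From the sign of $\lambda_2$ they predicted triply periodic minimal surfaces for $\zeta<\zeta_0$, with a lattice constant set by unidentified terms of higher order \cite[Remark 3.11]{DSX}. They also observed gyroid-like local minimizers numerically.

\subsubsection*{Related energies}
With the 1-Wasserstein distance in place of $N$ and $\zeta=1$, Peletier and R\"oger derived the elastica functional in the plane \cite{PR}; see \cite{LPR} for three dimensions. For the classical Ohta--Kawasaki energy, which has no water, Acerbi, Fusco and Morini showed that strict stability implies $L^1$ local minimality \cite{AFM}. Cristoferi constructed periodic local minimizers near strictly stable surfaces of constant mean curvature \cite{Cr}. There the nonlocal term is a perturbation of the perimeter, whereas in a bilayer the two have the same size. Recently Reggiani proved global minimality of lamellae for the classical energy at symmetric composition, and in a non-explicit neighborhood of it \cite{Re1,Re2}. The transition studied here occurs at a definite asymmetry, and has to be resolved one order beyond the bending energy.

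\subsubsection*{Curvature models}
In the physics literature, cubic phases are stabilized by adding a multiple of $\int K^2$ to the Helfrich energy, and are then ranked by the variance of $K$ \cite{HR,SG}. See \cite{Ch} for recent rigorous work on that ranking. The form of our limit functional is thus a familiar one. We know of no earlier rigorous derivation of it from a bulk energy.

\subsection{Our contributions}

By a membrane we mean any set of finite perimeter that is close to the unit neighborhood of a weakly curved closed surface (Definition \ref{def:membrane}). Its area and topology are unrestricted.

\begin{enumerate}
\item For every $\zeta>0$, each membrane has a midsurface $S$ such that $G$ is bounded below by $\int_S(\lambda_1H^2+\lambda_2K+\lambda_3K^2)$, up to an arbitrarily small relative loss in $\lambda_1$ and $\lambda_3$ (Theorem \ref{thm:lower}). There is no loss in $\lambda_2$. One consequence is that the flat bilayer is stable for all $\zeta$, although an instability at large $\zeta$ was expected in \cite[Section 6]{DSX}.

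\item A membrane in $\R^3$ can beat the flat bilayer if and only if $\zeta<\zeta_0$. The transition is continuous, and just below it every nearly optimal membrane has genus comparable to $(\zeta_0-\zeta)m$ (Theorem \ref{thm:transition}).

\item As $\zeta\uparrow\zeta_0$, periodic membranes of low energy converge on the length scale $\lambda_2^{-1/2}$ to minimal surfaces, with limit energy $\int(K+\lambda_3K^2)$ (Theorem \ref{thm:gamma}).

\item For every $\zeta>0$, every large dilate of a nondegenerate triply periodic minimal surface carries an $L^1$ local minimizer of \eqref{energy}. This applies to the gyroid and to the Schwarz P and D surfaces (Theorem \ref{thm:local}).
\end{enumerate}

We do not prove that global minimizers for $\zeta$ near $\zeta_0$ are membranes; that part of the prediction in \cite{DSX} remains open. For very small $\zeta$ it is false (Proposition \ref{prop:small}).

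Section \ref{sec:membranes} states the energy bounds, and Section \ref{sec:proof} proves the lower one. Sections \ref{sec:transition} and \ref{sec:periodic} treat $\R^3$ and the torus. In Section \ref{sec:discussion} we compare with the simulations of \cite{DSX}. The explicit integrals are collected in Appendix \ref{app}.

\section{Membrane candidates}\label{sec:membranes}

Throughout, $\zeta$ ranges over an arbitrary compact interval $Z\subset(0,\infty)$ containing $\zeta_0$ in its interior. Constants $c,C>0$ and smallness thresholds may depend on $Z$ and on the clearance $\varrho$ defined below. In Sections \ref{sec:membranes} and \ref{sec:proof} they never depend on $X$ or on the surface.

\subsection{Elimination of the heads}

For $\psi\ge0$ put
\[
\mathcal J_U(\psi)=\int_X\Big(\beta\one_U-\frac1\zeta\Big)\psi-\frac12\int_X|\nabla\psi|^2 .
\]
The link with the obstacle problem in the next lemma is known from \cite{BKR}.

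\begin{lemma}\label{lem:dual}
Let $U\subset X$ be bounded with $\ell|U|<|X|$.
\begin{enumerate}
\item $N(U)\ge\mathcal J_U(\psi)$ for every compactly supported Lipschitz $\psi\ge0$. Moreover $N(U,V)\le\frac12\int|F|^2$ whenever $\dv F=\one_U-\one_V/\zeta$.
\item On a torus the infimum in \eqref{G} is attained. The corresponding potential $\phi_U$, normalized by $\min\phi_U=0$, lies below every $H^1$ function $\bar\psi\ge0$ with $-\Delta\bar\psi\ge\beta\one_U-1/\zeta$. For any other such set $U'$,
\begin{equation}\label{lip}
N(U)\le N(U')+\beta\|\phi_U\|_\infty|U\setminus U'|.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
The first part consists of the Dirichlet and Thomson principles, together with $\one_V\le1-\one_U$.

On a torus $\beta\one_U-1/\zeta$ has negative mean, so $\mathcal J_U$ has a maximizer $\phi_U$ among nonnegative $H^1$ functions. By the regularity theory of the obstacle problem, $\phi_U\in W^{2,r}$ for all $r<\infty$ and
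\[
-\Delta\phi_U=(\beta\one_U-1/\zeta)\one_{\{\phi_U>0\}}\ge\beta\one_U-1/\zeta .
\]
Hence $\phi_U>0$ a.e.\ in $U$. Integrating the equation shows that $V=\{\phi_U>0\}\setminus U$ has volume $\zeta|U|$, and so $\phi_U$ vanishes somewhere. Testing with $\phi_U$ gives $\mathcal J_U(\phi_U)=N(U,V)$, so $V$ is optimal. Testing with $(\phi_U-\bar\psi)_+$ shows that this function is constant, hence zero. Finally, \eqref{lip} follows from $N(U')\ge\mathcal J_{U'}(\phi_U)$.
\end{proof}

We will use the field $p$ and the potential $\psi_0$ of the flat bilayer. On $I=(-\ell,\ell)$, the function $p$ is odd, with
\[
p(t)=t\ \ (0\le t\le1),\qquad p(t)=\frac{\ell-t}\zeta\ \ (1\le t\le\ell),\qquad\text{and}\qquad \psi_0(t)=\int_{t}^{\ell}p .
\]
Both are extended by zero. The moments $M_j=\gamma\int_0^\ell t^jp^2\,dt$ are listed in Appendix \ref{app}. In particular $M_0=1$ and $2(1-M_2)=\lambda_2$.

\subsection{Asymptotics to fourth order}

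Surfaces are closed, embedded and two-sided unless stated otherwise, and may be disconnected. H\"older norms are taken on intrinsic unit balls, uniformly in the center. We write $\Sigma^r=\{x:\dist(x,\Sigma)<r\}$. In normal coordinates $x=y+t\,n(y)$, the volume element is $J\,dt\,d\mathcal H^2(y)$ with $J=1+2Ht+Kt^2$.

\begin{definition}\label{def:membrane}
A surface $\Sigma\subset X$ is \emph{$\delta$-flat with clearance $\varrho>0$} if $\|A\|_{C^{1,1/2}}\le\delta$ and its normal coordinates are injective for $|t|<\ell+\varrho$. A set $U$ of finite perimeter is a \emph{$\delta$-membrane with core $\Sigma$} if $\Sigma$ is $\delta$-flat and
\[
\Sigma^{1-\delta}\subset U\subset\Sigma^{1+\delta}.
\]
When the clearance is not mentioned, it equals $1$.
\end{definition}

The deviation of $U$ from a bilayer of uniform thickness around $S$ is measured by
\[
D(U,S)=\int_{U\triangle S^1}\big|\dist(x,S)-1\big|\,dx .
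\]

\begin{theorem}\label{thm:lower}
For every $\eta\in(0,\frac14]$ there are $\delta_\eta,c_\eta>0$ with the following property. Let $U$ be a $\delta$-membrane with core $\Sigma$ and clearance $\varrho$, where $\delta\le\delta_\eta$. Then there is a surface $S$, independent of $\eta$ and called the midsurface of $U$, such that
\begin{equation}\label{lower}
G(U)\ge\lambda_2\int_SK+(1-\eta)\int_S\big(\lambda_1H^2+\lambda_3K^2\big)+c_\eta D(U,S).
\end{equation}
The surface $S$ is a normal graph over $\Sigma$ with $C^{2,1/2}$ norm at most $C\delta$, and $\|A_S\|_{C^{1,3/4}}\le C\delta$. Moreover, $U$ is a $C\delta$-membrane with core $S$ and clearance $\varrho/2$.
\end{theorem}

The proof occupies Section \ref{sec:proof}. The liposomes of \cite[Corollary 2.2]{DSX} show that $\lambda_1$ is sharp. The next result, applied to dilated minimal surfaces, shows that $\lambda_3$ is sharp.

\begin{proposition}\label{prop:upper}
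If $S$ is $\delta$-flat and $\delta$ is small, there is a $\delta$-membrane $U$ with core $S$ such that $|U|=2\int_S(1+bK)$, where $b=(2+4\zeta+\zeta^2)/6$, and
\[
G(U)\le\int_S\big(\lambda_2K+\lambda_3K^2\big)+C\int_S\big(H^2+|K|^3+|\nabla H|^2+|\nabla K|^2\big).
\]
\end{proposition}

\begin{proof}
Use the volume coordinate $\sigma=\int_0^tJ$ on each normal. With $h=1+bK$, set
\[
U=\{|\sigma|<h\},\qquad V=\{h<|\sigma|<\ell h\},\qquad F=h\,p(\sigma/h)\,J^{-1}n .
\]
Then $\dv F=\one_U-\one_V/\zeta$. The faces of $U$ are graphs $t=\pm1-H+O(\delta^2)$ whose heights are smooth functions of $(H,K)$. Since $|H|\le\delta/\sqrt2$, the set $U$ is a $\delta$-membrane. By Lemma \ref{lem:dual}, $G(U)\le\int_S\big(\epsilon+C|\nabla H|^2+C|\nabla K|^2\big)$, where
\[
\epsilon=J|_{\sigma=h}+J|_{\sigma=-h}+\frac\gamma2\int_{-\ell h}^{\ell h}h^2p(\sigma/h)^2J^{-2}\,d\sigma-3h .
\]
This is a smooth function of $(H,K)$, even in $H$. We may therefore set $H=0$ at the cost of $CH^2$. Then, up to $O(|K|^3)$,
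\[
J=1+K\sigma^2-\tfrac23K^2\sigma^4,\qquad J^{-2}=1-2K\sigma^2+\tfrac{13}3K^2\sigma^4,
\]
and hence
\[
\epsilon=2(1-M_2)K+\Big(3b^2+(4-10M_2)b+\frac{13M_4-4}{3}\Big)K^2+O(|K|^3).
\]
The coefficient of $K^2$ is $\lambda_3$ by \eqref{app:upper}.
\end{proof}

\begin{corollary}
For every $\zeta>0$ there is $\delta>0$, independent of the torus, such that a flat bilayer with clearance $1$ minimizes $G$ among all sets that differ from it only within distance $\delta$ of its boundary.
\end{corollary}

\begin{proof}
The midsurface of a competitor is a two-torus, so $\int_SK=0$ and \eqref{lower} gives $G\ge0$. The flat bilayer has $G=0$.
\end{proof}

\section{Proof of the lower bound}\label{sec:proof}

The bound has to be exact at order $|A|^2$, so errors of the form $\delta\int|A|^2$ are not acceptable. We first choose $S$ so that its mean curvature is tied to the displacement of the membrane. All errors then become small multiples of the squared norm of four functions on $S$, and the remaining quadratic form can be written as a sum of squares plus one cross term.

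A $\delta$-flat surface is locally a graph with small $C^{3,1/2}$ norm over a unit disk (after lifting to $\R^3$ if $X$ is a torus). By the maximum principle and interior estimates, for fixed $a>0$ the resolvent $(a-\Delta)^{-1}$ of its Laplace--Beltrami operator maps $L^\infty$ to $C^{1,3/4}$, and $C^{0,1/2}$ to $C^{2,1/2}$, with norms independent of the surface. We use this repeatedly.

\subsection{Choice of the midsurface}

For a surface $S$ near $\Sigma$, let $u=\one_U-\one_{S^1}$ and define, for $y\in S$,
\[
f_\pm(y)=\int_0^\ell u\big(y\pm t\,n(y)\big)\,dt,\qquad s=\frac{f_++f_-}2,\qquad g=\frac{f_+-f_-}2 .
\]
Thus $s$ is the excess half-thickness and $g$ is the displacement. Put $\theta=\ell^{-2}$.

\begin{lemma}\label{lem:gauge}
For small $\delta$ there is a surface $S$ with the geometric properties listed in Theorem \ref{thm:lower} on which
\begin{equation}\label{gauge}
(2\theta-\Delta)(2H)=\theta^2g .
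\end{equation}
\end{lemma}

\begin{proof}
Let $\mathcal B=\{v:\|v\|_{C^{2,1/2}(\Sigma)}\le B\delta\}$, with $B\ge1$ to be chosen and $B\delta$ small. For $v\in\mathcal B$ let $H_v$, $g_v$, $\Delta_v$ be the quantities associated with the normal graph of $v$, pulled back to $\Sigma$. In this proof $\Delta$ is the Laplacian of $\Sigma$, and $\varepsilon=\delta+B^2\delta^2$.

The formula for the mean curvature of a graph gives
\[
2H_v=-\Delta v+e_1(v),\qquad \|e_1(v)\|_{C^{0,1/2}}\le C\varepsilon .
\]
The point at height $t\in I$ on a normal of the graph has signed distance $v+t+O(B^2\delta^2)$ from $\Sigma$. Therefore $|g_v+v|\le C\varepsilon$. The function
\[
e_2(v)=\theta^2(2\theta-\Delta_v)^{-1}g_v+\theta^2(2\theta-\Delta)^{-1}v
\]
solves $(2\theta-\Delta_v)e_2=\theta^2(g_v+v)+\theta^2(\Delta-\Delta_v)(2\theta-\Delta)^{-1}v$. The right side is bounded by $C\varepsilon$, so $\|e_2(v)\|_{C^1}\le C\varepsilon$.

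Equation \eqref{gauge} now reads $-\Delta v+\theta^2(2\theta-\Delta)^{-1}v=e_2(v)-e_1(v)$. The operator on the left equals $(\theta-\Delta)^2(2\theta-\Delta)^{-1}$, so we need a fixed point of
\[
T(v)=\big[(\theta-\Delta)^{-1}+\theta(\theta-\Delta)^{-2}\big]\big(e_2(v)-e_1(v)\big).
\]
Since $\|T(v)\|_{C^{2,1/2}}\le C\varepsilon$, the map $T$ preserves $\mathcal B$ if we take $B$ large and then $\delta$ small.

The set $\mathcal B$ is convex and compact in $C^2$. If $v_i\to v$ in $C^2$, then $H_{v_i}\to H_v$ uniformly. The normal coordinates of the graphs converge in $C^1$, so $g_{v_i}\to g_v$ in $L^2$. It follows that $T(v_i)\to T(v)$ in $L^2$, and by compactness in $C^2$. Schauder's theorem provides a fixed point, whose graph we call $S$.

By \eqref{gauge}, $\|H_S\|_{C^{1,3/4}}\le C\delta$. Schauder estimates for the prescribed mean curvature equation give the bound on $A_S$. The inclusions $S^{1-C\delta}\subset U\subset S^{1+C\delta}$ are immediate. If two normal segments of $S$ with $|t|<\ell+\varrho/2$ meet at $x$, both start within $C\delta$ of the projection of $x$ to $\Sigma$. They then coincide, because the curvature is small.
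\end{proof}

From now on we work in the normal coordinates of $S$, and rename $C\delta$ as $\delta$. Thus $|A|\le\delta$, and $u$ is supported where $\big||t|-1\big|\le\delta$. We write $\|\cdot\|$ for the norm of $L^2(S)$, $D=D(U,S)$, and
\[
z=(s,g,H,K),\qquad\text{so that}\qquad\|z\|_\infty\le C\delta .
\]
Let $\mu_k\ge0$ be the eigenvalues of $-\Delta$ on $S$. Let $z_k=(s_k,g_k,H_k,K_k)$ be the coefficients of $z$ in an orthonormal eigenbasis.

\subsection{The perimeter}

Let $\nu$ be the outer normal on the reduced boundary $\partial^*U$, and let $\xi=\sgn(t)\,n$. As is customary in calibration arguments (see e.g.\ \cite{FHLS}), we use the tilt excess
\[
\mathcal X=\int_{\partial^*U}(1-\nu\cdot\xi)=\frac12\int_{\partial^*U}|\nu-\xi|^2 .
\]

\begin{lemma}\label{lem:per}
For $\tau\in(0,1]$ and $\delta$ small depending on $\tau$,
\begin{align}
\Per U&\ge\Per S^1+\mathcal X+4\int_S(Hg+Ks)-C\delta^2D,\label{per1}\\
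D&\le(1+C\delta)\big(\|s\|^2+\|g\|^2\big)+C\delta^2\mathcal X,\label{per2}\\
(1+C_\tau\delta)\,\mathcal X&\ge\sum_k\frac{\mu_k}{1+\tau\mu_k}\,(s_k^2+g_k^2).\label{per3}
\end{align}
\end{lemma}

\begin{proof}
The divergence theorem gives $\Per U=\Per S^1+\mathcal X+\int u\dv\xi$. Since
\[
J\dv\xi=2H\sgn t+2K+2K(|t|-1),
\]
we obtain \eqref{per1}.

Let $d_\pm(y)=\int_0^\ell|u(y,\pm t)|\,|t-1|\,dt$, so that $D\le(1+C\delta)\int_S(d_++d_-)$. If the corresponding half-normal meets $U$ in a single interval, then $d_\pm=\frac12f_\pm^2$. Otherwise $d_\pm\le\delta^2$, and for almost every such $y$ the half-normal re-enters $U$ at a point of $\partial^*U$ where $\nu\cdot\xi<0$ (slicing of sets of finite perimeter, \cite[Chapter 18]{Ma}). That part of $\partial^*U$ has area at most $\mathcal X$, so these $y$ have measure at most $C\mathcal X$. This proves \eqref{per2}.

For \eqref{per3}, let $Y_\pm=\nabla(1-\tau\Delta)^{-1}f_\pm$. These fields are continuous, lie in $W^{1,r}$ for all $r<\infty$, and satisfy $|Y_\pm|\le C_\tau\delta$. If $Q$ denotes the right side of \eqref{per3}, then
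\[
-\sum_\pm\int_Sf_\pm\dv Y_\pm=2Q,\qquad\sum_\pm\|Y_\pm\|^2\le2Q .
\]
Write $Y=Y_\pm$ where $\pm t>0$, and set $\tilde Y=(\mathrm{Id}+tA)Y/J$. Then $\tilde Y\perp\xi$ and $\dv\tilde Y=(\dv_SY)/J$. Hence
\[
2Q=-\int u\dv\tilde Y=-\int_{\partial^*U}\tilde Y\cdot(\nu-\xi)\le\mathcal X+\frac{1+C\delta}2\int_{\partial^*U}\frac{|Y|^2}J .
\]
The field $|Y|^2\xi/J$ is divergence free for $t\ne0$, so it has the same flux through $\partial^*U$ as through $\partial S^1$. The last integral is therefore at most $\sum_\pm\|Y_\pm\|^2+C_\tau\delta^2\mathcal X$, and \eqref{per3} follows.
\end{proof}

\subsection{The nonlocal term}

For $\mu\ge0$, equip $H_0^1(I)$ with the norm $|w|_\mu^2=\int_I(w'^2+\mu w^2)$, and let $\|\cdot\|_\mu$ be the dual norm. Denote the Dirac mass at $a$ by $\dirac_a$. For a vector $z=(s,g,H,K)\in\R^4$ and $\tau\ge0$, define
\begin{gather*}
\varsigma[z]=\beta(s+g)\,\dirac_1+\beta(s-g)\,\dirac_{-1}-2(H+Kt)\,p,\\
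q_\mu^\tau(z)=\Big(\frac\mu{1+\tau\mu}-\gamma\beta\Big)(s^2+g^2)+4Hg+4Ks+\frac\gamma2\big\|\varsigma[z]\big\|_\mu^2 .
\end{gather*}

\begin{lemma}\label{lem:reduce}
For $\tau\in(0,1]$, $c'\in[0,1]$ and $\delta$ small depending on $\tau$,
\[
G(U)-c'D\ge\lambda_2\int_SK+\sum_kq^\tau_{\mu_k}(z_k)-(2c'+\tau+C_\tau\delta)\|z\|^2 .
\]
\end{lemma}

\begin{proof}
\textbf{Step 1:} We construct a correction to $\psi_0$. The functional $\langle\varsigma[z],w\rangle-\frac12|w|_\mu^2$ has maximum $\frac12\|\varsigma[z]\|_\mu^2$. Its maximizer $w^*_\mu[z]$ is linear in $z$ and continuous in $\mu$. As $\varsigma[z]$ is a finite measure, $|w_\mu^*[z]|_\mu\to0$ when $\mu\to\infty$.

Put $r=(1+\mu)^{-1}$. At the cost of an error that is uniformly small in $|\cdot|_\mu$, we may multiply $w^*_\mu$ by a continuous cutoff $\chi(r)$ that vanishes near $r=0$. The map $r\mapsto\chi(r)w_\mu^*/r$ is continuous from $[0,1]$ to $H^1_0(I)$. It is thus a uniform limit of polynomials in $r$ with coefficients in $C_c^\infty(I)$. Since $|rw|_\mu\le\|w\|_{H^1}$, we obtain finitely many $a_i\in C_c^\infty(I;\R^4)$ such that $w_\mu[z]=\sum_{i\ge1}r^i\,a_i\cdot z$ satisfies
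\begin{equation}\label{approx}
\langle\varsigma[z],w_\mu[z]\rangle-\tfrac12\big|w_\mu[z]\big|_\mu^2\ge\tfrac12\|\varsigma[z]\|_\mu^2-\frac\tau\gamma|z|^2\qquad\text{for all }\mu\ge0,\ z\in\R^4 .
\end{equation}
Coefficients that achieve this with $\tau/2$ for one $\zeta$ achieve it with $\tau$ for all nearby $\zeta$. So finitely many choices cover $Z$.

Returning to the function $z$ on $S$, define
\[
w(y,t)=\sum_{i\ge1}a_i(t)\cdot\big((1-\Delta)^{-i}z\big)(y).
\]
This function is Lipschitz, $|w|+|\partial_tw|\le C_\tau\delta$, and $\|w(\cdot,t)\|_{H^1(S)}+\|\partial_tw(\cdot,t)\|\le C_\tau\|z\|$ for every $t$. It is supported where $\psi_0\ge c_\tau>0$. Hence $\psi_0+w\ge0$ for small $\delta$.

\textbf{Step 2:} We insert $\psi_0+w$ in Lemma \ref{lem:dual}. For $t\in I$ we have $\beta\one_{S^1}-1/\zeta=p'$ and $\psi_0'=-p$. An integration by parts in $t$ gives
\begin{equation}\label{expand}
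\begin{aligned}
\mathcal J_U(\psi_0+w)={}&\mathcal J_{S^1}(\psi_0)+\beta\int u\,\psi_0\\
&+\beta\int u\,w-\int_S\!\int_I2(H+Kt)\,p\,w\,dt-\frac12\int|\nabla w|^2 .
\end{aligned}
\end{equation}
Now $\psi_0=(\ell-t^2)/2$ for $|t|<1$ and $\psi_0=\zeta p^2/2$ for $1<|t|<\ell$. In both ranges $\gamma(p'\psi_0-\frac12p^2)-\frac32\one_{\{|t|<1\}}=-\gamma p^2$. This yields the exact identity
\begin{equation}\label{exact}
\Per S^1-\tfrac32|S^1|+\gamma\mathcal J_{S^1}(\psi_0)=\int_S\Big(2+2K-\gamma\int_Ip^2J\,dt\Big)=\lambda_2\int_SK .
\end{equation}
Since $\gamma\beta\psi_0(\pm1)=\frac32$ and $|p|\le1$, we also have
\begin{equation}\label{second}
\int u\,\big(\gamma\beta\psi_0-\tfrac32\big)\ge-\gamma\beta D .
\end{equation}

\textbf{Step 3:} We estimate the second line of \eqref{expand}. On each half-normal, $\big(\int|u|\,dt\big)^2\le4d_\pm$. Together with the bounds on $w$ this gives
\[
\Big|\int u\,w-\sum_\pm\int_Sf_\pm\,w(\cdot,\pm1)\Big|\le C_\tau\delta\,\big(D+\|z\|^2\big).
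\]
Replacing the Euclidean metric by the product metric of $S\times I$ changes $\int|\nabla w|^2$ by at most $C_\tau\delta\|z\|^2$. After these two replacements, the second line of \eqref{expand} is the sum over $k$ of the left side of \eqref{approx} at $(\mu_k,z_k)$. Combining \eqref{per1} and \eqref{approx}--\eqref{second}, we find
\begin{align*}
G(U)-c'D\ge{}&\lambda_2\int_SK+\mathcal X-(\gamma\beta+c'+C_\tau\delta)D+4\int_S(Hg+Ks)\\
&+\frac\gamma2\sum_k\|\varsigma[z_k]\|_{\mu_k}^2-(\tau+C_\tau\delta)\|z\|^2 .
\end{align*}
Now use \eqref{per2} and then \eqref{per3}, whose right side is at most $\|z\|^2/\tau$.
\end{proof}

\subsection{A sum of squares}

The following identity is the reason why no restriction on $\zeta$ is needed.

\begin{lemma}\label{lem:squares}
For all $\mu\ge0$ and $z\in\R^4$, we have $q^0_\mu=q^{\rm even}_\mu+q_\mu^{\rm odd}$, where
\[
q_\mu^{\rm even}=(1-\zeta)Ks+\frac\gamma2\big\|2s\,\dirac_0-\mu s|p|-2Ktp\big\|_\mu^2,\qquad
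q_\mu^{\rm odd}=\frac\gamma2\|p\|_\mu^2\,(2H+\mu g)^2 .
\]
Moreover,
\begin{equation}\label{zero}
2\gamma\|p\|_0^2=\lambda_1,\qquad q_0^{\rm even}=3\Big(s-\frac{\zeta(4+\zeta)}6K\Big)^2+\lambda_3K^2 .
\end{equation}
\end{lemma}

\begin{proof}
Let $w_0=s|p|+gp$. This is the first variation of $\psi_0$ when its two halves are shifted outward by $s\pm g$. With $\mathcal L=-\partial_t^2+\mu$,
\[
\varsigma[z]-\mathcal Lw_0=\big(2s\,\dirac_0-\mu s|p|-2Ktp\big)-(2H+\mu g)\,p .
\]
The first term on the right is even and the second is odd, so they are orthogonal. Next,
\[
\tfrac12\|\varsigma[z]\|_\mu^2=\tfrac12\|\varsigma[z]-\mathcal Lw_0\|_\mu^2+\langle\varsigma[z],w_0\rangle-\tfrac12|w_0|_\mu^2 .
\]
Using $\int_Ip'^2=2\beta$, $M_0=1$ and $4M_1=3+\zeta$, we compute
\[
\gamma\langle\varsigma[z],w_0\rangle=2\gamma\beta(s^2+g^2)-4Hg-(3+\zeta)Ks,\qquad\frac\gamma2|w_0|_\mu^2=(\gamma\beta+\mu)(s^2+g^2).
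\]
Substitution gives the decomposition. The values \eqref{zero} are computed in Appendix \ref{app}.
\end{proof}

\begin{lemma}\label{lem:symbol}
For every $\eta\in(0,\frac14]$ there are $\kappa_\eta\in(0,1]$ and $C_\eta,\tau_\eta>0$ such that
\begin{equation}\label{symbol}
q_\mu^\tau(z)\ge(1-\eta)(\lambda_1H^2+\lambda_3K^2)+\kappa_\eta\big(|z|^2+\mu H^2\big)-C_\eta\,\mu K^2
\end{equation}
whenever $0\le\tau\le\tau_\eta$, $\mu\ge0$ and $\theta^2g=2(2\theta+\mu)H$.
\end{lemma}

\begin{proof}
First let $\tau=0$. The constraint gives $2H+\mu g=2H(1+\mu/\theta)^2$. By Poincar\'e's inequality, $|w|_\mu^2\le(1+\mu/\theta)|w|_0^2$, so $\|p\|_\mu^2\ge\|p\|_0^2/(1+\mu/\theta)$. Hence
\[
q_\mu^{\rm odd}\ge\lambda_1(1+\mu/\theta)^3H^2\ge(1-\eta)\lambda_1H^2+c\eta\,(H^2+\mu H^2+g^2).
\]

The coefficients of $q_\mu^{\rm even}$ are continuous in $(\mu,\zeta)$, and $q_0^{\rm even}$ is positive definite by \eqref{zero}. So there is $\mu_\eta>0$ such that for $\mu\le\mu_\eta$,
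\[
q_\mu^{\rm even}\ge(1-\tfrac\eta2)\,q_0^{\rm even}\ge(1-\eta)\lambda_3K^2+c\eta\,(s^2+K^2).
\]
For every $\mu$, the coefficient of $s^2$ is $\frac\gamma2\|2\dirac_0-\mu|p|\|_\mu^2$, which is positive. By the definition of $q_\mu^0$ it is also at least $\mu-\gamma\beta$, so it has a positive lower bound. The same definition shows that the coefficients of $sK$ and $K^2$ are bounded. Thus $q_\mu^{\rm even}\ge cs^2-CK^2$. For $\mu\ge\mu_\eta$, any multiple of $K^2$ is controlled by $C_\eta\mu K^2$. This proves \eqref{symbol} for $\tau=0$.

Now let $\mu^*\ge1$ and $\tau\le1/\mu^*$. The constraint implies $Hg\ge0$ and $(1+\mu)H^2\le Cg^2$. For $\mu\ge\mu^*$ we therefore have
\[
q_\mu^\tau\ge(\mu^*/2-\gamma\beta-2)(s^2+g^2)-2K^2,
\]
which implies \eqref{symbol} once $\mu^*$ and $C_\eta$ are large. For $\mu\le\mu^*$ we have $q_\mu^\tau\ge q_\mu^0-\tau(\mu^*)^2|z|^2$. There it suffices to halve $\kappa_\eta$ and take $\tau$ small.
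\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
By \eqref{gauge}, each $z_k$ satisfies the constraint of Lemma \ref{lem:symbol} with $\mu=\mu_k$. Take $c_\eta=c'=\kappa_\eta/8$, then $\tau=\min\{\tau_\eta,\kappa_\eta/8\}$, and then $\delta$ small. Lemmas \ref{lem:reduce} and \ref{lem:symbol} show that the left side of \eqref{lower} exceeds the right side by at least
\begin{equation}\label{last}
\tfrac12\kappa_\eta\big(\|z\|^2+\|\nabla H\|^2\big)-C_\eta\|\nabla K\|^2 .
\end{equation}
Simons' identity \cite{Si}, integrated over a closed surface in a flat three-manifold, reads
\[
\int_S|\nabla A|^2=4\int_S\big(|\nabla H|^2+K^2-KH^2\big).
\]
It extends to $C^3$ surfaces by approximation. Since $|\nabla K|\le C\delta|\nabla A|$, we get $\|\nabla K\|^2\le C\delta^2(\|\nabla H\|^2+\|z\|^2)$. So \eqref{last} is nonnegative for small $\delta$.
\end{proof}

\section{The transition in free space}\label{sec:transition}

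By a \emph{triply periodic minimal surface} (TPMS) we mean a connected, non-flat, embedded minimal surface $M$ that bounds a region in a flat torus $\T$. We write $|M|$ for its area and put
\[
\Theta(M)=\frac{\big(\int_MK\big)^2}{|M|\int_MK^2}\in(0,1].
\]
Let $e_\delta(\zeta)$ be the infimum of $G(U)/|U|$ over all nonempty $\delta$-membranes in $\R^3$. The \emph{genus} of a membrane is the sum of the genera of the components of its core.

\begin{theorem}\label{thm:transition}
Fix $\eta\in(0,\frac14]$, and fix $\delta>0$ small enough depending on $\eta$.
\begin{enumerate}
\item If $\zeta\ge\zeta_0$, then $e_\delta(\zeta)=0$, and every nonempty $\delta$-membrane in $\R^3$ satisfies
\[
G(U)\ge4\pi\big((1-\eta)\lambda_1+\lambda_2\big)>0 .
\]
\item If $\zeta<\zeta_0$, then $e_\delta(\zeta)<0$. For every TPMS $M$, as $\zeta\uparrow\zeta_0$,
\[
-(1+2\eta)\,\frac{\lambda_2^2}{8\lambda_3}\le e_\delta(\zeta)\le-\big(\Theta(M)-o(1)\big)\,\frac{\lambda_2^2}{8\lambda_3}.
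\]
\item If $\zeta_0-\zeta>0$ is small, then every $\delta$-membrane with $G(U)\le\frac12e_\delta(\zeta)|U|$ satisfies
\[
c\,(\zeta_0-\zeta)|U|\le\operatorname{genus}(U)\le C(\zeta_0-\zeta)|U| .
\]
Its midsurface is almost minimal, in the sense that $\int_SH^2\le C(\zeta_0-\zeta)\int_S|A|^2$.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Step 1:} Let $\zeta\ge\zeta_0$, so that $\lambda_2\le0$. Each component of $S$ has $\int K\le4\pi$ by Gauss--Bonnet and $\int H^2\ge4\pi$ by Willmore's inequality \cite{Wi}. The bound on $G$ follows from \eqref{lower}. It is positive because $\frac34\lambda_1+\lambda_2=1$. Large spheres in Proposition \ref{prop:upper} give $e_\delta=0$.

\textbf{Step 2:} For any $\zeta$,
\[
\lambda_2K+(1-\eta)\lambda_3K^2\ge-\frac{\lambda_2^2}{4(1-\eta)\lambda_3},\qquad |U|=2|S|\,(1+O(\delta)).
\]
With \eqref{lower}, this gives the lower bound on $e_\delta$ in the second part.

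\textbf{Step 3:} We close up a large piece of a TPMS. Write the lift of $M$ to $\R^3$ as the regular zero set of a smooth periodic function $\Phi$. Let $x^1,x^2,x^3$ be coordinates in a basis of the lattice. Choose a smooth $\varphi$ that vanishes on $(-\infty,0]$, is positive elsewhere, and exceeds $\max|\Phi|$ on $[1,\infty)$. For integers $j\ge1$ set
\[
W_j=\sum_{i=1}^3\big(\varphi(-x^i)+\varphi(x^i-j)\big),\qquad M_j'=\{\Phi+aW_j=0\}.
\]
Here $a>1$ is chosen, by Sard's theorem, to be a regular value of $-\Phi/W_j$ on $\{W_j>0\}$ for every $j$. Then $M_j'$ is a smooth closed surface that coincides with the lift of $M$ in $j^3$ cells.

Up to lattice translations, the functions $\Phi+aW_j$ have only finitely many restrictions to blocks of $3^3$ cells that meet $M_j'$. So the curvature of $M_j'$ and its derivatives are bounded above, and its normal injectivity radius is bounded below, independently of $j$. The remaining part of $M'_j$ has area $O(j^2)$.

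Thus all the dilates $LM_j'$ are $\delta$-flat once $L\ge L_0(M,\delta)$. Apply Proposition \ref{prop:upper} to them and let $j\to\infty$:
\begin{equation}\label{ratio}
e_\delta(\zeta)\le\frac{\lambda_2\int_MK+\lambda_3L^{-2}\int_MK^2+O(L^{-4})}{2L^2|M|+O(1)} .
\end{equation}
If $\lambda_2>0$, this is negative for large $L$. The asymptotic upper bound follows from the choice
\begin{equation}\label{lattice}
L^2=\frac{2\lambda_3\int_MK^2}{\lambda_2\int_M|K|}.
\end{equation}

\textbf{Step 4:} In the third part, Step 3 with one fixed TPMS gives $G(U)\le-c\lambda_2^2|S|$. By \eqref{lower},
\[
-\lambda_2\int_SK\ge c\lambda_2^2|S|+c\int_S(H^2+K^2).
\]
Since $(\int_SK)^2\le|S|\int_SK^2$, it follows that
\[
c\lambda_2|S|\le-\int_SK\le C\lambda_2|S|,\qquad\int_SH^2\le C\lambda_2^2|S| .
\]
The genus equals $-\frac1{4\pi}\int_SK$ plus the number of components, and that number is at most $\frac1{4\pi}\int_SH^2$. This proves the genus bounds. The last claim follows from $|A|^2\ge-2K$.
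\end{proof}

The upper bound has a consequence for the unrestricted problem.

\begin{corollary}\label{cor:global}
For every $\zeta<\zeta_0$, the minimum of \eqref{energy} in $\R^3$ satisfies $\limsup_{m\to\infty}\min E/m<\frac32$. In particular, liposomes of large mass are not global minimizers, and the range of \cite[Conjecture 2.9]{DSX} cannot be extended below $\zeta_0$.
\end{corollary}

\begin{proof}
Step 3 gives a pair $(U,V)$ and a compactly supported field $F$ with $\Per U+\frac\gamma2\int|F|^2<\frac32|U|$. Take disjoint copies, put the bounded leftover mass in one spherical micelle, and apply Lemma \ref{lem:dual}. For the optimal liposomes, $E/m\to\frac32$ by \cite[Corollary 2.2]{DSX}.
\end{proof}

\begin{remark}$ $
\begin{enumerate}
\item The excess $G$ of a large optimal liposome tends to $4\pi(\lambda_1+\lambda_2)$ \cite[Corollary 2.2]{DSX}. So for every $\zeta\ge\zeta_0$, no membrane improves on it by more than $4\pi\eta\lambda_1+o(1)$.
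\item The gyroid and the P and D surfaces share the numerical value $\Theta\approx0.82$ \cite{SG}. The two bounds on $e_\delta$ are therefore close to each other.
\end{enumerate}
\end{remark}

\section{Periodic membranes}\label{sec:periodic}

In this section $\T$ is a fixed flat torus and $X=L\T$ is its dilate by a large factor $L$. We fix $\delta\le\delta_{1/4}$ small enough. Constants may now depend on $\T$ and on the given minimal surface.

\subsection{Constrained minimizers}

We need the standard density estimates \cite[Theorem 21.11]{Ma}. Suppose that
\begin{equation}\label{Lambda}
\Per U\le\Per F+\Lambda|U\triangle F|
\end{equation}
whenever $U\triangle F$ is compactly contained in a ball of radius $r_0\le1/\Lambda$. Then both $U$ and its complement fill a fixed fraction of every ball of radius $r<r_0$ centered on $\partial U$. Here $\partial U$ is the support of the perimeter measure.

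\begin{lemma}\label{lem:improve}$ $
\begin{enumerate}
\item Among the $\delta$-membranes with a given core, $G$ has a minimizer. Every minimizer satisfies \eqref{Lambda} for all $F$, with $\Lambda\le C$.
\item Let $U_j$ be $\delta$-membranes whose midsurfaces $S_j$ satisfy
\[
\int_{S_j}(H^2+K^2)+D(U_j,S_j)\to0 .
\]
Then $\|A_{S_j}\|_{C^{1,1/2}}\to0$. If the $U_j$ are minimizers as in the first part, then $U_j$ is a $\delta_j$-membrane with core $S_j$ and clearance $\frac12$, for some $\delta_j\to0$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first bound the potential of a $\delta$-membrane $U$ with core $\Sigma$. Fix $a>0$ so small that $t_a=(1+a)\big(1+\zeta\frac{1+a}{1-a}\big)<\ell+1$. Let $\bar\psi$ be the even $C^{1,1}$ function that vanishes for $|t|\ge t_a$, with $\bar\psi''=-(1+a)$ for $|t|<1+a$ and $\bar\psi''=(1-a)/\zeta$ in between. In the normal coordinates of $\Sigma$ we have $\Delta\bar\psi=\bar\psi''+O(\delta)$. For small $\delta$, Lemma \ref{lem:dual} gives $\phi_U\le\bar\psi\le C$. Note that $\ell|U|<|X|$ because of the clearance.

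By \eqref{lip}, $G-\Per$ is therefore uniformly Lipschitz in $L^1$ on $\delta$-membranes. A minimizer $U$ exists by the direct method. Given any $F$, let $F'=(F\cup\Sigma^{1-\delta})\cap\Sigma^{1+\delta}$. The normals of the two obstacles extend to a field of length at most one with bounded divergence, so $\Per F'\le\Per F+C|F\triangle F'|$. Minimality gives $\Per U\le\Per F'+C|U\triangle F'|$. Since $|F\triangle F'|+|U\triangle F'|=|U\triangle F|$, we obtain \eqref{Lambda}.

In the second part, $|A|^2=4H^2-2K$ and $|H|\le C\delta$ imply $\int_{S_j}|A|^4\to0$. Interpolation with the $C^{1,3/4}$ bound gives the first claim. Suppose $U_j$ is a minimizer and a point of $\partial U_j$ has distance $2r$ from $\partial S_j^1$. The density estimates give $D(U_j,S_j)\ge cr^4$. So $\partial U_j$ lies within $o(1)$ of $\partial S_j^1$, which proves the second claim.
\end{proof}

\subsection{The Gamma-limit at the threshold}

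For $U\subset L\T$, let $\mathfrak m_U$ be the image on $\T$ of the measure $\frac1{2L^2}\one_U\,dx$ under $x\mapsto x/L$. For a minimal surface $M\subset\T$, define
\[
\mathcal I(M)=\int_M\big(K+\lambda_3(\zeta_0)K^2\big),\qquad\lambda_3(\zeta_0)\approx1.33 .
\]

\begin{theorem}\label{thm:gamma}
Let $\zeta_j\uparrow\zeta_0$ and $L_j=\lambda_2(\zeta_j)^{-1/2}$.
\begin{enumerate}
\item Let $U_j\subset L_j\T$ be $\delta$-membranes for which $L_j^{-2}|U_j|$ and $L_j^2G(U_j)$ are bounded above. Along a subsequence,
\[
\mathfrak m_{U_j}\rightharpoonup\sum_in_i\,\mathcal H^2|_{M^{(i)}},\qquad\liminf_{j\to\infty}L_j^2G(U_j)\ge\sum_in_i\,\mathcal I(M^{(i)}).
\]
Here the $n_i$ are positive integers, and the $M^{(i)}$ are finitely many disjoint smooth closed embedded minimal surfaces in $\T$, possibly one-sided.
\item For every closed embedded two-sided minimal surface $M\subset\T$, there are $\delta$-membranes $U_j\subset L_j\T$, for large $j$, with $\mathfrak m_{U_j}\rightharpoonup\mathcal H^2|_M$ and $L_j^2G(U_j)\to\mathcal I(M)$.
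\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Step 1:} Compactness. We have $\int_{S_j}|K|\le CL_j\big(\int_{S_j}K^2\big)^{1/2}$. So \eqref{lower} with $\eta=\frac14$ gives
\begin{equation}\label{apriori}
\int_{S_j}(H^2+K^2)+D(U_j,S_j)\le CL_j^{-2}.
\end{equation}
In particular $|U_j\triangle S_j^1|\le C\big(|S_j|\,D(U_j,S_j)\big)^{1/2}\le C$. Hence $\mathfrak m_{U_j}$ has the same weak limits as the area measure of $\hat S_j=S_j/L_j$. By Lemma \ref{lem:improve}, $\sup_{S_j}|A|\to0$. Rescaling \eqref{apriori}, we find
\begin{equation}\label{rescaled}
\int_{\hat S_j}K^2\le C,\qquad\int_{\hat S_j}\big(|A|^2+2K\big)^2=16\int_{\hat S_j}H^4\le C\sup_{S_j}H^2\to0 .
\end{equation}

We now use Langer's theorem \cite{La}. Closed immersed surfaces with bounded area and bounded $\int|A|^4$ have a subsequence which, after reparametrization, converges to an immersion weakly in $W^{2,4}$ and in $C^1$. Its proof covers the surfaces by graphs over disks of a fixed radius. This also bounds the number of components, and works unchanged in a flat torus.

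The limit of $\hat S_j$ has $H=0$, so it is smooth. Its sheets do not cross, because it is a $C^1$ limit of embeddings. By the strong maximum principle, sheets that touch coincide. So it covers finitely many disjoint embedded minimal surfaces $M^{(i)}$, with multiplicities $n_i$. By Gauss--Bonnet, \eqref{rescaled} and the weak lower semicontinuity of $\int|A|^4$,
\begin{equation}\label{lsc}
\int_{\hat S_j}K\to\sum_in_i\int_{M^{(i)}}K,\qquad\liminf_{j\to\infty}\int_{\hat S_j}K^2\ge\sum_in_i\int_{M^{(i)}}K^2 .
\end{equation}

\textbf{Step 2:} Liminf inequality. It remains to remove the loss $\eta$ in \eqref{lower}, although $\delta$ is fixed. Let $U_j'$ minimize $G$ among the $\delta$-membranes with the same core as $U_j$. Step 1 applies to $U_j'$ and its midsurface $S_j'$.

The surface $S_j'$ is a normal graph over $S_j$ with height and slope $O(\delta)$. By Lemma \ref{lem:improve}, the Hessian of the height function tends to zero uniformly. By interpolation, so does its gradient. Therefore $\mathfrak m_{U_j'}$ and $\mathfrak m_{U_j}$ have the same limit.

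Again by Lemma \ref{lem:improve}, $U'_j$ is a $\delta_j$-membrane with core $S_j'$, where $\delta_j\to0$. Apply Theorem \ref{thm:lower} with this core and $\varrho=\frac12$. It gives \eqref{lower} for any fixed $\eta$ and all large $j$, with a new midsurface to which Step 1 applies as well. Since $G(U_j)\ge G(U_j')$, \eqref{lsc} yields
\[
\liminf_{j\to\infty}L_j^2G(U_j)\ge\sum_in_i\int_{M^{(i)}}\big(K+(1-\eta)\lambda_3(\zeta_0)K^2\big).
\]
Now let $\eta\to0$.

\textbf{Step 3:} Limsup inequality. Proposition \ref{prop:upper} for $S=L_jM$ gives $\mathfrak m_{U_j}\rightharpoonup\mathcal H^2|_M$ and $L_j^2G(U_j)\le\mathcal I(M)+o(1)$. The reverse inequality is Step 2.
\end{proof}

\subsection{Triply periodic local minimizers}

A TPMS is \emph{nondegenerate} if every solution of $\Delta f+|A|^2f=0$ on it is the normal component of a translation. The gyroid and the Schwarz P and D surfaces, each taken in the torus where it has genus three, are nondegenerate; see \cite{Ro} and \cite[Example 6.6]{KPS}. In the next theorem the competitors are arbitrary sets, and $M$ need not be stable for the area.

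\begin{theorem}\label{thm:local}
Let $M\subset\T$ be a nondegenerate TPMS. There is $L_0$ such that for all $L\ge L_0$ and $\zeta\in Z$ there is a pair $(U_L,V_L)$ in $L\T$ with the following properties.
\begin{enumerate}
\item $U_L$ is a local minimizer of $G$ in $L^1$, and $N(U_L,V_L)=N(U_L)$. Consequently $E(U_L,V_L)\le E(U,V)$ for every pair with the same masses and with $|U\triangle U_L|$ small enough.
\item As $L\to\infty$, uniformly in $\zeta\in Z$, the set $U_L$ is an $o(1)$-membrane with a core $S_L$ such that $S_L/L\to M$ in $C^1$. Moreover $|U_L|=(2+o(1))L^2|M|$ and
\[
G(U_L)=\lambda_2\int_MK+\frac{\lambda_3}{L^2}\int_MK^2+o(L^{-2}).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Step 1:} A constrained problem. There is $a>0$ such that every minimal normal graph over $M$ with $C^1$ norm at most $2a$ is a translate of $M$. Indeed, otherwise we could translate a sequence of counterexamples so that their height functions are orthogonal to the translational Jacobi fields. After normalization and elliptic estimates, they would converge to a further Jacobi field. We take $\delta$ small compared with $a$.

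Let $\mathcal M_L$ be the class of $\delta$-membranes in $L\T$ having a core $\Sigma$ such that $\Sigma/L$ is a normal graph over $M$ with $C^1$ norm at most $a$. These cores form a compact set in $C^2$. As in Lemma \ref{lem:improve}, $G$ therefore has a minimizer $U_L$ in $\mathcal M_L$. It also minimizes $G$ among the $\delta$-membranes with its own core. Proposition \ref{prop:upper} for $LM$ gives
\begin{equation}\label{up}
G(U_L)\le\lambda_2\int_MK+\frac{\lambda_3}{L^2}\int_MK^2+CL^{-4}.
\end{equation}

\textbf{Step 2:} The constraint is inactive. Consider any sequence $L\to\infty$, with any $\zeta=\zeta(L)\in Z$. The midsurface $S_L$ is diffeomorphic to $M$, so $\int_{S_L}K=\int_MK$. Comparing \eqref{lower} and \eqref{up} gives \eqref{apriori}, and hence \eqref{rescaled}.

The surfaces $S_L/L$ are graphs over $M$ with $C^1$ norm at most $a+C\delta\le2a$. By \eqref{rescaled} they are bounded in $W^{2,4}$, and each of their limit points in $C^1$ is minimal, hence a translate of $M$. After translating $U_L$, which does not change $G$, we may assume $S_L/L\to M$ in $C^1$.

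By Lemma \ref{lem:improve}, $U_L$ is an $o(1)$-membrane with core $S_L$. This core has clearance $1$ for large $L$, since its curvature tends to zero and its sheets are a distance of order $L$ apart. Apply Theorem \ref{thm:lower} with this core and arbitrarily small $\eta$. Together with \eqref{lsc} and \eqref{up}, it proves the second part of the theorem.

For large $L$, every $\delta$-membrane with core $S_L$ lies in $\mathcal M_L$, and $U_L$ is a $\frac\delta2$-membrane with this core. Therefore
\begin{equation}\label{Linf}
G(U_L)\le G(F)\quad\text{whenever }F\triangle U_L\text{ lies within distance }\delta/2\text{ of }\partial U_L .
\end{equation}

\textbf{Step 3:} From \eqref{Linf} to $L^1$. We use the penalization argument of \cite{AFM}. Fix $L$ and write $U=U_L$. Suppose that $G(F_i)<G(U)$ with $\varepsilon_i=|F_i\triangle U|\to0$.

Choose $\varepsilon_0>0$ with $\ell(|U|+\varepsilon_0)<|X|$, and let $\mathcal F=\{F:|F\triangle U|\le\varepsilon_0\}$. For $F\in\mathcal F$, the potential $\phi_F$ has bounded Laplacian and minimum zero, so it is bounded by a constant depending on $L$. By \eqref{lip}, $G-\Per$ is Lipschitz on $\mathcal F$. Together with \eqref{Lambda}, this gives a constant $\Lambda'$ such that $G(F)\ge G(U)-\Lambda'|F\triangle U|$ on $\mathcal F$.

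Let $F_i'$ minimize $G(F)+2\Lambda'\big(|F\triangle U|-\varepsilon_i\big)_+$ over $\mathcal F$. The minimum is less than $G(U)$. Hence $G(F'_i)<G(U)$ and $|F_i'\triangle U|<2\varepsilon_i$. For large $i$ the constraint $F\in\mathcal F$ is thus inactive, and the $F_i'$ satisfy \eqref{Lambda} in small balls with constants independent of $i$. By the density estimates and the $L^1$ convergence, $F_i'\triangle U$ eventually lies within $\delta/2$ of $\partial U$. This contradicts \eqref{Linf}. Finally, Lemma \ref{lem:dual} provides $V_L$.
\end{proof}

\begin{remark}
For large $L$, these local minimizers have a lower energy-to-mass ratio than the flat bilayer if $\zeta<\zeta_0$, and a higher one if $\zeta\ge\zeta_0$. As $\zeta\uparrow\zeta_0$, the ratio is minimized to leading order by the period \eqref{lattice}. The preferred lattice constant, in units of the bilayer thickness, therefore diverges like $(\zeta_0-\zeta)^{-1/2}$.
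\end{remark}

\section{Discussion}\label{sec:discussion}

The modulus $\lambda_3$ can be compared with the phase-field computations in \cite[Section 5.2]{DSX}, although nothing above depends on them. There $\gamma=500$, and gyroids are computed in cubes of side $3.51$ for $\zeta=0.6$ and $3.6855$ for $\zeta=1$. In our units these sides are $L\approx22.6$ and $L\approx25.6$. The gyroid in a unit cubic cell has $|M|\approx3.09$, $\int_MK=-16\pi$ and $\Theta\approx0.82$. The table shows the relative difference between the energy-to-mass ratios of the gyroid and the flat bilayer.
\begin{center}
\begin{tabular}{cccc}
\hline
$\zeta$ & using $\lambda_2$ only & using $\lambda_2$ and $\lambda_3$ & simulation in \cite{DSX}\\
\hline
$0.6$ & $-0.26\%$ & $-0.22\%$ & $-0.24\%$\\
$1$ & $+0.17\%$ & $+0.21\%$ & $+0.21\%$\\
\hline
\end{tabular}
\end{center}

Our optimality results compare membranes with membranes, or with nearby sets. Some restriction of this kind is necessary if all $\zeta<\zeta_0$ are to be covered, because inverse micelles win when the heads are very small.

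\begin{proposition}\label{prop:small}
There is an absolute constant $C$ such that $\limsup_{m\to\infty}\min E/m\le C\zeta^{1/3}$ in $\R^3$ for all small $\zeta$. For such $\zeta$ and small $\delta$, global minimizers of large mass are not $\delta$-membranes.
\end{proposition}

\begin{proof}
Take a cube of side $d$. Let $V$ be the concentric ball $B_a$ with $a=\zeta^{2/3}$, let $U$ be the rest of the cube, and fix $d$ by $\beta|B_a|=d^3$. The charge density in the cube is
\[
1-\beta\one_{B_a}=\big(\tfrac6\pi\one_{B_{d/2}}-\beta\one_{B_a}\big)+\big(1-\tfrac6\pi\one_{B_{d/2}}\big).
\]
Both brackets have integral zero. The first is the divergence of a radial field supported in $B_{d/2}$, with energy at most $Cd^6/a$. The second is the divergence of a field with no flux through the boundary of the cube, with energy at most $Cd^5$.

Stack $j^3$ such cubes and apply Lemma \ref{lem:dual}. As $j\to\infty$,
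\[
E/m\le C\big(a^2/d^3+d^3/a\big)+o(1)\le C\big(\zeta/a+a^2/\zeta\big)+o(1)=2C\zeta^{1/3}+o(1).
\]
General masses are handled as in Corollary \ref{cor:global}. On the other hand, \eqref{lower} gives $E/m\ge\frac32-C_\zeta\delta^2$ for $\delta$-membranes.
\end{proof}

The main open question is whether global minimizers near $\zeta_0$ are membranes. One would have to exclude branched bilayers and other strongly curved defects at an explicit asymmetry. The analogous problem is open for the classical Ohta--Kawasaki energy \cite[Section 1.3]{Re2}. A second question is which minimal surface is selected. By Theorem \ref{thm:gamma} and \eqref{ratio}, among periodic membranes this is the geometric problem of maximizing $\Theta$, for which local results are available \cite{Ch}.

\appendix

\section{Calculations of the moduli}\label{app}

On $[1,\ell]$ we substitute $t=1+\zeta x$, so that $p=1-x$. Using
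\[
\int_0^1x^i(1-x)^2dx=\frac2{(i+1)(i+2)(i+3)},
\]
we find
\[
M_0=1,\quad M_1=\frac{3+\zeta}4,\quad M_2=\frac{6+4\zeta+\zeta^2}{10},\quad M_4=\frac{15+20\zeta+15\zeta^2+6\zeta^3+\zeta^4}{35}.
\]
Thus $2(1-M_2)=\lambda_2$ and $b=(5M_2-2)/3$, and
\begin{equation}\label{app:upper}
3b^2+(4-10M_2)b+\frac{13M_4-4}3=\frac{13M_4-4-(5M_2-2)^2}3=\lambda_3 .
\end{equation}

To prove \eqref{zero}, note that $\|\varsigma\|_0$ is the $L^2(I)$ norm of the primitive of $\varsigma$ with mean zero. A primitive of $p$ is $\zeta/2-\psi_0$, and
\[
\int_0^\ell\Big(\psi_0-\frac\zeta2\Big)=\frac{1-\zeta^2}3,\qquad\int_0^\ell\Big(\psi_0-\frac\zeta2\Big)^2=\frac{2(1+\zeta^3)}{15}.
\]
Therefore
\[
2\gamma\|p\|_0^2=4\gamma\Big(\frac{2(1+\zeta^3)}{15}-\frac{(1-\zeta^2)^2}{9\ell}\Big)=\frac4{15}(1+4\zeta+\zeta^2)=\lambda_1 .
\]

The primitive of $2s\,\dirac_0-2Ktp$ with mean zero is odd. For $t>0$ it equals $s-K\omega(t)$, where $\omega(t)=\int_0^t2t'p(t')\,dt'$. Explicitly,
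\[
\omega=\tfrac23t^3\quad\text{on }[0,1],\qquad\omega=\tfrac23+\zeta(2x-x^2)+\zeta^2\big(x^2-\tfrac23x^3\big)\quad\text{on }[1,\ell].
\]
Integration gives
\[
2\gamma\int_0^\ell\omega=1+3\zeta+\zeta^2,\qquad\gamma\int_0^\ell\omega^2=\frac{20+120\zeta+160\zeta^2+78\zeta^3+13\zeta^4}{105}.
\]
Hence
\[
q_0^{\rm even}=(1-\zeta)Ks+\gamma\int_0^\ell(s-K\omega)^2=3s^2-\zeta(4+\zeta)Ks+K^2\,\gamma\int_0^\ell\omega^2 .
\]
Completing the square leaves $\gamma\int_0^\ell\omega^2-\zeta^2(4+\zeta)^2/12=\lambda_3$ as the coefficient of $K^2$. This proves \eqref{zero}, and agrees with the value \eqref{app:upper} obtained independently from the upper bound.

\end{document}
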